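# The Minimax Regret of Cold-Start Graph Filtering Under Unknown Local Growth Rules

Claude

*Autonomous unpublished manuscript*

**Abstract.** Predicting the signal at a node that has not yet attached to an expanding graph is usually done by assuming an attachment rule and learning a filter. We show that neither has to be specified. We consider all growth processes in which a new edge can alter attachment weights and signal responses only within $r$ hops. The new values are hidden and may be chosen by an adaptive adversary. For graphs of degree at most $\Delta$, with attachment probabilities at most a constant times uniform, one polynomial-time predictor has regret $\exp(O(\sqrt{r\log\Delta\,\log T}))$ against an oracle that knows the whole hidden state. We prove a matching lower bound, so the minimax regret is $\exp(\Theta(\sqrt{r\log\Delta\,\log T}))$. For fixed $r\ge1$ and $\Delta$, this is smaller than every power of $T$ and larger than every power of $\log T$. For $r=0$, which allows a different unknown attachment function at every node and directed filters of any order, the regret is polylogarithmic.

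**Index Terms:** Graph filters, expanding graphs, cold start, online learning, minimax regret.

## I. Introduction

Graph filters infer the signal at a node from the signals around it [2]. In a growing network, the inference is often needed before the node has any edges, as when a recommender system meets a new user. The prediction then depends on where the node is likely to attach.

Learning this from the stream is hard for three reasons. (i) Each arrival brings new hidden parameters but only a few edges. (ii) The edge that gives evidence about a node's weight also changes that weight, so a weight that is currently in force may never have been sampled. (iii) Edges change the weights of nearby nodes, at rates that are themselves hidden. The weights that remain unchanged are therefore a biased selection.

Earlier work falls into three groups. *Filtering methods* either observe the attachment [3] or model it [1], [4]. The closest work is that of Das and Isufi [1], who learn a filter online using one heuristic rule or a finite mixture of rules. Their cold-start regret bounds, taken against a filter that sees the attachments, are at least linear in $T$. They leave joint learning of topology and filter for future work. Gao, Das and Isufi [5] continue this line with reinforcement learning, which they evaluate empirically.

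*Attachment estimation methods* recover an attachment function shared by all nodes [6], [7], or fit it together with fixed node fitnesses [8]. They rely on the same parameters being sampled repeatedly.

*Generic forecasting methods* ignore the graph and track a drifting mean. For total variation $V$, the optimal regret is of order $T^{1/3}V^{2/3}$ up to logarithms [9]. In our setting $V=O(\log T)$ for fixed model parameters, so slow drift alone leads to the rate $T^{1/3}$.

We make three contributions.

1. We give a predictor with regret $\exp(O(\sqrt{r\log\Delta\log T}))$ for all $r$-local growth processes. It covers directed and undirected graphs, filters and graph neural networks, and arbitrary hidden node attributes. For fixed parameters, its excess risk at each time $t$ is $t^{-1+o(1)}$, almost that of estimating a single number.
2. We prove that this rate is optimal up to the constant in the exponent, including the dependence on $r$ and $\Delta$. The lower bound holds with one edge per node and a known, noiseless filter of order one.
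3. We show that the regret is polylogarithmic for $r=0$. Thus polylogarithmic regret is lost exactly when an edge can influence the neighbours of its endpoint.

Sec. II defines the model, Sec. III gives the predictor, Sec. IV gives the lower bound, and Sec. V concludes. The appendices contain the proofs.

## II. Problem Formulation

Let $\mathcal G_0$ have $N_0\ge1$ nodes. In round $t$, node $v_t$ attaches to $\mathcal G_{t-1}$, which gives a graph $\mathcal G_t$ with node set $\mathcal V_t$ of size $N_t=N_0+t$. Its endpoints form a tuple $I_t\in\mathcal V_{t-1}^M$, where $M$ is fixed, and its signal is $x_t\in[-1,1]$.

Degrees and distances refer to the underlying simple undirected graph. For a node or tuple $\tau$, let $B_t(\tau,\rho)$ be the set of nodes of $\mathcal G_{t-1}$ within distance $\rho$ of an entry of $\tau$.

### A. Local Growth Processes

Before round $t$, each node has a hidden weight $w_t(i)\ge0$ and each tuple has a hidden response $y_t(\tau)\in[-1,1]$. Put $W_t=\sum_iw_t(i)>0$ and $p_t=w_t/W_t$. Write $w_t(\tau)$ for the product of the weights of the entries of $\tau$. Let $\mathbb E_t$ denote expectation given the entire past, including $w_t$ and $y_t$.

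**Assumption 1 (attachment).** Given the entire past, the entries of $I_t$ are independent with law $p_t$, and $\mathbb E_t[x_t\mid I_t]=y_t(I_t)$.

**Assumption 2 (locality).** If $I_t$ misses $B_t(i,r)$, then $w_{t+1}(i)=w_t(i)$. If $I_t$ misses $B_t(\tau,r)$, then $y_{t+1}(\tau)=y_t(\tau)$.

**Assumption 3 (no large hubs).** In round $t$, the degrees of $\mathcal G_{t-1}$ are at most $\Delta$, and $p_t(i)\le\Gamma/N_{t-1}$ for all $i$.

Values not fixed by Assumption 2, including those involving $v_t$, may be arbitrary randomized functions of the whole history. With $r=0$, we may have $w_t(i)=f_i(\deg i)$ for unrelated unknown functions $f_i$. With $r\ge1$, a weight may also depend on nearby degrees, signals and triangles.

For the filter of [1], the response is
$$y_t(\tau)=\mathbf a(\tau)^\top\sum_{k=1}^Kh_k\mathbf A_{t-1}^{k-1}\mathbf x_{t-1},$$
where $\mathbf a(\tau)$ is the attachment vector, $\mathbf A_{t-1}$ the adjacency matrix and $\mathbf x_{t-1}$ the graph signal. In the directed expansion of [1], old nodes receive nothing from new ones. This response then never changes, so it is $0$-local for every $K$. On undirected graphs it is $K$-local, as is the output of a graph neural network with a $K$-hop receptive field.

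### B. Online Cold-Start Prediction

The learner knows $M,r,\Delta,\Gamma$. It sees $\mathcal G_{t-1}$ and the past signals and outputs $\hat x_t$. Then the endpoints and $x_t$ are revealed. An oracle that knows the hidden state would predict
$$\mu_t=\mathbb E_t[x_t]=W_t^{-M}\sum_\tau w_t(\tau)y_t(\tau).$$
The regret against this oracle is
$$R_T=\mathbb E\sum_{t\le T}\big[(\hat x_t-x_t)^2-(\mu_t-x_t)^2\big]=\mathbb E\sum_{t\le T}(\hat x_t-\mu_t)^2 .$$

**Remark 1.** The comparator in [1] sees the attachment. Against the best such comparator, $y_t(I_t)$, the regret equals
$$R_T+\mathbb E\sum_{t\le T}(y_t(I_t)-\mu_t)^2 .$$
No cold-start predictor can avoid the second term, so $R_T$ is exactly the part that learning can reduce. Our model also differs from [1] in using $M$ draws in place of independent Bernoulli edges, and in specifying the conditional mean of the signal.

**Problem statement.** *Determine $R_T^\star$, the infimum over learners of the supremum of $R_T$ over all starting graphs and processes that satisfy Assumptions 1–3 for $t\le T$.*

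## III. Universal Online Filtering

To see the idea, take $M=1$ and let node $i$ receive edges in continuous time at rate $w(i)$. We want the sum over nodes of $P_0=w(i)y(i)$. Let $\beta_n$ be the total weight within $nr$ hops of $i$.

The quantity $P_0$ stays fixed until an edge lands within $r$ hops, which happens at rate $\beta_1$. Its old value is therefore lost at expected rate $P_1=\beta_1P_0$. In turn, $P_1$ stays fixed until an edge lands within $2r$ hops, and is lost at rate $P_2=\beta_2P_1$, and so on.

We follow a combination $\sum_n\lambda_nP_n$, and set $\lambda_n$ to zero whenever $P_n$ may be revised. The jumps of the combination then involve only old values, and the equations $\lambda_{n+1}'=\lambda_n$ cancel them in expectation. Only $\lambda_0'P_0$ and a truncation error remain. The first can be estimated from the edges that $i$ receives.

The construction extends the boundary kernels of nonparametric regression [10]. The nested balls resemble the iteration behind Lieb–Robinson bounds [11].

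**Parameters.** Fix the round $t$ to be predicted. For constants $c_1,C_1$ depending only on $M$, set
$$\ell=\Big\lfloor c_1\sqrt{\tfrac{\log t}{r\log\Delta}}\Big\rfloor,\quad D=2\ell^26^\ell\quad(r\ge1),\qquad\quad \ell=\lceil\log t\rceil,\quad D=2\ell^2\quad(r=0),$$
$$G=C_1\Gamma^MD\Delta^{\ell r},\qquad L=\lfloor t^{1-1/\ell}G^{-5}\rfloor .$$
Renumber the last $L$ rounds as $s=1,\dots,L$, so that round $t$ becomes $L+1$. Round $s$ occupies the interval $(u_{s-1},u_s]$ of an artificial clock, where $u_0=0$ and $u_s=u_{s-1}+\gamma_s$. The step $\gamma_s$ is chosen before round $s$ and plays the role of the unknown $1/W_s$.

**Kernels.** For a positive integer $\theta$, each tuple $\tau$ carries a state $\lambda(u)\in\mathbb R^\ell$ and a kernel $k_\tau$ supported on $[0,\theta]$. They obey
$$\lambda_0'=k_\tau,\qquad\lambda_n'=\lambda_{n-1}\quad(1\le n<\ell).\tag{1}$$
At each time $u_s<\theta$, we reset $\lambda_n$ to zero if $I_s$ meets $B_s(\tau,(n+1)r)$. Tuples containing the new node are created at $u_s$ with $\lambda=0$. A tuple is *hit* in round $s$ if it is created then, or if $I_s$ meets $B_s(\tau,\ell r)$.

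At $u=0$ and after each hit, we replace the rest of the kernel by the unique polynomial $k$ of degree less than $\ell$ with
$$\int_u^\theta k(z)(z-u)^n\,dz=(\theta-u)^n-(-1)^nn!\,\lambda_n(u),\qquad0\le n<\ell.\tag{2}$$
Differentiation shows that (1) preserves (2). Without further hits, the state therefore reaches $(1,0,\dots,0)$ at $\theta$. If $\sup_{[u,\theta]}|k|>t^{-1/2}$, we instead *abandon* the tuple: its kernel is zero from then on, while (1) and the resets continue.

**Estimates.** With initial state $\lambda(0)=0$, define
$$S^{\rm sig}(\theta)=\sum_{s\le L}\frac{x_s}{\gamma_s^M}\int_{u_{s-1}}^{u_s}k_{I_s}(u)\,du.\tag{3}$$
Define $S^{\rm clk}(\theta)$ in the same way, with $x_s$ replaced by $1$ and with initial state $\lambda_n(0)=(-\theta)^n/n!$. In this second version, a kernel is zero until its tuple is first hit.

> **Algorithm 1: Universal Online Graph Filtering (U-OGF), round $t$**
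>
> 1. If $\ell<10$ or $G>t^{0.01}$, output $0$.
> 2. Set $\gamma_1=1$. For $s=1,\dots,L$, set $\gamma_{s+1}^{-M}=\mathrm{clip}_{[1/2,2]}\big(1+S^{\rm clk}(\lfloor u_s\rfloor)\big)$.
> 3. Output $\hat x_t=\mathrm{clip}_{[-1,1]}\big(\gamma_{L+1}^MS^{\rm sig}(\lfloor u_L\rfloor)\big)$.

Step 2 is well defined because $S^{\rm clk}(\lfloor u_s\rfloor)$ uses only rounds up to $s$. Only the kernels of $I_1,\dots,I_L$ are needed. A prediction thus requires graph distances and $O(L^3)$ linear systems of size $\ell$. Before clipping, it is a linear combination of past signals with coefficients determined by the topology.

**Regret analysis.** Let $\Omega_t$ be the event that Assumption 3 holds in all rounds up to $t$.

**Theorem 1.** *There is a constant $C_M$, depending only on $M$, with the following property. Under Assumptions 1 and 2, for all $\Delta\ge2$, $\Gamma\ge1$ and $t\ge3$, U-OGF satisfies*
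$$\mathbb E\big[(\hat x_t-\mu_t)^2\mathbf 1_{\Omega_t}\big]\le\frac{C_M\Gamma^{C_M}}t\times\begin{cases}\exp\big(C_M\sqrt{r\log\Delta\,\log t}\big),&r\ge1,\\[2pt](\log t)^{C_M},&r=0.\end{cases}\tag{4}$$

*Proof.* See Appendix A. ∎

Summing (4) over $t$ has the following consequences under Assumption 3.

- The regret is $T^{o(1)}$ whenever $\Gamma$ and $\Delta^r$ are $T^{o(1)}$, although the process may use order $T$ unrelated hidden parameters.
- The bound does not depend on the starting graph or on the complexity of the response.
- The order of a directed filter does not enter the bound.

Many rules satisfy Assumption 3 automatically with high probability.

**Corollary 1.** *Let Assumptions 1 and 2 hold. Suppose that $N_0\le T$, that the degrees of $\mathcal G_0$ are at most $\log T$, and that $1\le w_t(i)\le b(1+d_{t-1})^\alpha$. Here $d_{t-1}$ is the maximum degree of $\mathcal G_{t-1}$, and $b\ge1$ and $\alpha\in[0,1)$ are known constants. Then U-OGF, with suitable $\Delta$ and $\Gamma$, has regret $\exp(O(\sqrt{r\log T\log\log T}))$ for $r\ge1$ and $(\log T)^{O(1)}$ for $r=0$.*

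*Proof.* See Appendix B. ∎

## IV. Limits of Online Filtering

For $r\ge1$, the bound (4) balances a truncation cost $t^{1/\ell}$ against a neighbourhood size $\Delta^{\ell r}$. The next theorem shows that no learner escapes this balance.

**Theorem 2.** *There are absolute constants $c,T_0>0$ such that, for $M=1$, $\Gamma\ge8$, $\Delta\ge4$, $r\ge1$, $T\ge T_0$ and $r\log\Delta\le c\log T$,*
$$R_T^\star\ge\exp\big(c\sqrt{r\log\Delta\,\log T}\big).$$
*This holds even if the learner knows that each incoming node copies the signal of its endpoint.*

*Proof.* See Appendix C. ∎

**Corollary 2.** *In the range of Theorem 2, with $\Gamma$ fixed,*
$$R_T^\star=\exp\Big(\Theta\big(\sqrt{r\log\Delta\,\log T}\big)\Big).$$

The construction is related to the nonidentifiability of competing risks [12]. An edge to one of two nearby nodes can erase the weights of both, so some of their dependence is unobservable. We encode the law of the weights by a polynomial, in which multiples of $(z_a-z_{a'})^2$ are invisible for nearby $a,a'$.

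By the pigeonhole principle, $(z_i-z_v)^n$ is a sum of such multiples when $i$ and $v$ are fewer than $n$ short steps apart. One edge near $v$ can then start a drift throughout a tree of size $\Delta^{\Theta(nr)}$. Such a tree receives edges so often that a new drift can be started each time the previous one becomes detectable.

## V. Conclusion

On graphs without large hubs, locality alone is enough for cold-start prediction with subpolynomial regret. We determined the minimax regret up to the constant in the exponent, and showed that it becomes polylogarithmic when edges affect only their endpoints.

The results are asymptotic, and the constants are far from practical. Polynomially large hubs are outside the subpolynomial guarantee; Theorem 2 shows that they force polynomial regret in the worst case. The lower bound uses a starting graph of size proportional to $T$, and revisions that are triggered locally but whose values use distant information. Narrower classes of rules may admit smaller regret.

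## Appendix A: Proof of Theorem 1

Constants $C$ depend only on $M$, and not on $c_1$ or $C_1$. We take $c_1$ small and $C_1$ large, and may assume that $t$ is large. Put $D_j=D^j$ for $r\ge1$ and $D_j=1+j\ell^2$ for $r=0$. In both cases $D_0=1$ and $D_{j+1}\le GD_j$.

For $r\ge1$ we have $D\le e^{4\ell}$ and $\ell^2r\log\Delta\le c_1^2\log t$. Hence
$$D\Delta^{\ell r}\le t^{0.005},\qquad D_{3M\ell+1}\le t^{0.01}.$$
These bounds also hold for $r=0$. If the algorithm stops at Step 1, then $\sqrt{r\log\Delta\log t}\ge c_1(\log t)/10$ or $C_1\Gamma^M\ge t^{0.005}$, and (4) is trivial. Otherwise, with $\varepsilon=G/t$,
$$L\ge t^{0.8},\qquad L\varepsilon\le t^{-1/\ell}G^{-4}.\tag{5}$$

Whether Assumption 3 holds in a round is determined before that round. We stop all sums at its first failure, which changes nothing on $\Omega_t$.

**Basic bounds.** Let $N=N_{t-1}\ge t$. Use the window numbering, and scale the weights so that $W_1=1$. In the window, $p_s(i)\le2\Gamma/N$, and a ball of radius $\ell r$ around a node has at most $2\Delta^{\ell r}$ nodes.

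At most $2M\Delta^{\ell r}+1$ weights change per round. Thus $|\log(W_{s+1}/W_s)|\le\varepsilon$, and so $|\log W_s|\le G^{-4}$. With $\bar w=(4\Gamma/N)^M$, counting gives:

- $w_s(\tau)\le\bar w$ and $\bar wN^M\le G$;
- at most $\varepsilon/\bar w$ tuples are hit in a round;
- an existing tuple is hit with conditional probability at most $\varepsilon$;
- $\beta_n:=M\sum_{i\in B_s(\tau,nr)}w_s(i)\le\varepsilon$ for $n\le\ell$.

Only hit tuples change, so $W_s^M$ and $W_s^M\mu_s$ change by at most $2\varepsilon$ per round.

Given a real polynomial $\psi$ with $\psi(0)=1$, let $\phi=\psi^{1/M}$. For each round and tuple, define functions of $u$ by
$$P_0=y_s(\tau)w_s(\tau)\psi,\qquad P_{n+1}=\beta_{n+1}\phi P_n-P_n'.\tag{6}$$
For the clock version, take $y\equiv1$. The factor $\psi$ absorbs a smooth change of clock that the learner does not need to identify.

If $I_s$ misses $B_s(\tau,(n+1)r)$, then $P_n$ is the same function in rounds $s$ and $s+1$. Indeed, a new path from $\tau$ must pass through an entry of $I_s$, so the balls of radius at most $nr$ are unchanged. By Assumption 2, so are their weights and $y(\tau)$.

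The next three lemmas are proved in Appendix D.

**Lemma 1.** *The polynomial computed at the $j$th hit of a tuple, at time $u$, satisfies $(\theta-u)\|k\|_\infty\le D_j-D_{j-1}$. Hence $1+\int_0^{u'}|k_\tau|\le D_j$ for all $u'$ up to the next hit. In the signal version, the initialization counts as one extra hit.*

**Lemma 2.** *There is a polynomial $\psi$, determined before round $1$, such that for $y\equiv1$ and $s=1$,*
$$\sum_\tau P_n(0)=0\qquad(1\le n<\ell).$$
*On $[0,2L]$, it satisfies $|\psi'|+|\phi'|\le C\varepsilon$. On the same interval, $|P_n|\le2\bar w(C\varepsilon)^nn!$ for all $n\le\ell$, in every round and both versions.*

Let $j_s(\tau)$ count the hits of $\tau$ in rounds $1,\dots,s$, and put
$$Z_s=\bar w\sum_{\tau\text{ hit in round }s}D_{j_s(\tau)}^2 .$$

**Lemma 3.** *With probability at least $1-2t^{-2}$, we have $j_L(\tau)\le3M\ell$ for all $\tau$ and, for all $s$ and $\theta\le2L$,*
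$$\sum_{s'\le L}Z_{s'}\le\frac CG,\qquad\mathbb E_sZ_s\le CG^3\varepsilon,\qquad\sum_{s':u_{s'}<\theta}\frac{Z_{s'}}{\theta-u_{s'}+\sqrt t}\le CG^3\varepsilon\log t.\tag{7}$$

All pathwise bounds below are on this event. We measure the clock error by
$$\varrho_s=\gamma_s^M\psi(u_{s-1})W_s^M,\qquad\eta=\max_{s\le L+1}|\varrho_s-1|.$$
Here $\varrho_1=1$. Also $\psi(u_{s-1})W_s^M\in[1/2,2]$, so $\varrho_s\in[1/4,4]$.

**The main identity.** Fix a version and a positive integer $\theta\le2L$, with $\theta\ge L/4$ in the signal version. Suppose that $\theta\le u_L$, and let $\sigma$ be the first round with $u_\sigma\ge\theta$.

Put $\kappa_\tau=\int|k_\tau|$ and $\kappa=\bar w\sum_\tau\kappa_\tau$. Lemmas 1 and 3 give
$$\kappa\le C/G\quad\text{(clock)},\qquad\kappa\le CG^2\quad\text{(signal)}.\tag{8}$$
The first bound uses that unhit tuples have zero kernel.

By induction on $n$, we have $|\lambda_n(u)|\le(1+\int_0^u|k_\tau|)(\theta+u)^n/n!$. Together with (5), (6) and Lemma 2, this gives
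$$\sum_n|\lambda_nP_n|\le C\bar w\Big(1+\int_0^u|k_\tau|\Big),\qquad\sum_n|(\phi\lambda_nP_n)'|\le C\bar w\big(|k_\tau|+\varepsilon(1+\kappa_\tau)\big),\tag{9}$$
$$\int_0^\theta|\lambda_{\ell-1}P_\ell|\le\bar w(1+\kappa_\tau)\,\ell\,(CL\varepsilon)^\ell\le\bar w(1+\kappa_\tau)/t.\tag{10}$$

Let $H(u)=\sum_\tau\sum_{n<\ell}\lambda_nP_n$, using the functions $P_n$ of the current round. Every $P_n$ that can change has its coefficient reset. The jump of $H$ at $u_s<\theta$ is therefore $-J_s$, where
$$J_s=\sum_{\tau,n}\lambda_n(u_s-)P_n(u_s)\,\mathbf 1\{I_s\text{ meets }B_s(\tau,(n+1)r)\}$$
uses the functions of round $s$. Differentiating between jumps with (1) and (6), we obtain
$$H(\theta-)-H(0)=\sum_\tau\int k_\tau P_0+\Big[\sum_{\tau,n}\int\beta_{n+1}\phi\lambda_nP_n-\sum_{s<\sigma}J_s\Big]-\sum_\tau\int\lambda_{\ell-1}P_\ell.\tag{11}$$
By (10), the last term is at most $(G+\kappa)/t$ in absolute value.

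**The first term.** Let $X_s$ be the $s$th summand of (3), in the version considered. The kernels on $(u_{s-1},u_s]$ are determined before round $s$, so
$$\mathbb E_sX_s=\varrho_s^{-1}\sum_\tau P_0(u_{s-1})\int_{u_{s-1}}^{u_s}k_\tau .$$
Hence $\sum_s\mathbb E_sX_s$ differs from the first term of (11) by at most $C(\eta+\varepsilon)\kappa$.

We also have $|X_s|\le4t^{-1/2}$ and $\sum_s\mathbb E_sX_s^2\le C\bar w\sum_\tau\int k_\tau^2$. Consider a polynomial adopted at a hit in round $s$, and write $a=\theta-u_s$ and $F=GD_{j_s(\tau)}$. By Lemma 1 and the abandonment rule,
$$\int k^2\le\min\Big(\frac{F^2}a,\frac F{\sqrt t}\Big)\le\frac{2F^2}{a+\sqrt t}.$$
The initial kernels of the signal version have norm at most $G/\theta\le t^{-1/2}$. They are not abandoned, and they contribute at most $CG^3/L$. By (7),
$$\sum_s\mathbb E_sX_s^2\le CG^6(\log t)/L .$$

**The second term.** The indicator in $J_s$ has conditional mean
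$$1-\Big(1-\frac{\beta_{n+1}}{MW_s}\Big)^M=\beta_{n+1}\gamma_s\phi(u_s)\big(1+O(\eta+\varepsilon)\big),$$
because $1/W_s=\gamma_s\phi(u_{s-1})\varrho_s^{-1/M}$.

Use (9) to compare the integral over each full round with its value at the right endpoint, and to bound the integral over round $\sigma$. With $J_s$ replaced by $\mathbb E_sJ_s$, the bracket in (11) then has absolute value at most
$$C\big((\eta+\varepsilon)L\varepsilon+\varepsilon\big)(G+\kappa).$$

By (9), Lemma 1 and the Cauchy–Schwarz inequality,
$$|J_s|\le C\bar w\sum_{\tau\text{ hit}}D_{j_s(\tau)}\le C\sqrt{\varepsilon Z_s}.$$
Thus $\sum_s\mathbb E_sJ_s^2\le CG^3\varepsilon^2L\le C\varepsilon$. We stop this sum once a tuple has more than $3M\ell$ hits. Then $|J_s|\le C\varepsilon t^{0.01}\le t^{-1/2}$ holds surely.

**Fluctuations.** Freedman's inequality [14] states that martingale differences $d_s$ with $|d_s|\le b$ satisfy
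$$\mathbb P\Big(\Big|\sum d_s\Big|\ge x,\ \sum\mathbb E_sd_s^2\le v\Big)\le2e^{-x^2/(2v+2bx)} .$$
Apply it to $X_s-\mathbb E_sX_s$ and to $(J_s-\mathbb E_sJ_s)\mathbf 1\{u_s<\theta\}$, noting that $u_s$ is known before round $s$. Take a union bound over $\theta$ and the two versions. Except with probability $t^{-2}$, all these martingales have absolute value at most $C\xi$ on the event of Lemma 3, where
$$\xi=G^6L^{-1/2}\log t .$$

**The boundary terms.** In the signal version, $H(0)=0$. In the clock version, $H(0)=1$ by Lemma 2.

A tuple that is not abandoned contributes exactly $P_0(\theta)$ to $H(\theta-)$. A tuple abandoned in round $s$ has $a<F\sqrt t$. By (9), its contribution differs from $P_0(\theta)$ by at most
$$C\bar wF\le C\bar wF^2\sqrt t/(a+\sqrt t).$$
By (7), these errors sum to at most $C\xi$.

Combining the estimates with (8), we get
$$|1+S^{\rm clk}(\theta)-\psi(\theta)W_\sigma^M|\le C\eta/G+C\xi,\tag{12}$$
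$$|S^{\rm sig}(\theta)-\psi(\theta)W_\sigma^M\mu_\sigma|\le CG^2\eta+C\xi.\tag{13}$$

**The clock error.** Take $\theta=\lfloor u_s\rfloor$. Since every step is at least $1/2$, we have $\sigma\in\{s-1,s\}$. Hence $\psi(\theta)W_\sigma^M$ is within $C\varepsilon$ of $\psi(u_s)W_{s+1}^M$.

The latter lies in $[1/2,2]$, so clipping cannot increase the error. Thus (12) gives $|\varrho_{s+1}-1|\le C\eta/G+C\xi$ for every $s$. Since $G\ge C_1$ is large, it follows that $\eta\le C\xi$.

Now (13) with $\theta=\lfloor u_L\rfloor$ gives $|\hat x_t-\mu_t|\le CG^2\xi$. Therefore
$$\mathbb E\big[(\hat x_t-\mu_t)^2\mathbf 1_{\Omega_t}\big]\le CG^{21}t^{1/\ell-1}\log^2t .$$
Substituting the values of $\ell$ and $G$ proves (4). ∎

## Appendix B: Proof of Corollary 1

For adapted variables $Y_s\in[0,1]$, the inequality $e^y\le1+2y$ shows that $\exp\sum_s(Y_s-2\mathbb E_sY_s)$ is a supermartingale. Hence
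$$\mathbb P\Big(\sum Y_s\ge2\sum\mathbb E_sY_s+x\Big)\le e^{-x}.\tag{14}$$

Take $\Delta=\lceil(C'\log T)^{1/(1-\alpha)}\rceil$ and $\Gamma=b(1+\Delta)^\alpha$. While the degrees are at most $\Delta$, Assumption 3 holds, and a given node gains an edge in round $t$ with probability at most $M\Gamma/t$.

By (14), except with probability $T^{-3}$, that node gains at most $2M\Gamma(1+\log T)+3\log T$ edges during these rounds. For large $C'$, both this number and its initial degree are below $\Delta/2$. Thus $\mathbb P(\Omega_T^c)\le2T^{-2}$, and summing (4) finishes the proof. ∎

## Appendix C: Proof of Theorem 2

Auxiliary notation is reset in this appendix. Constants $c,C$ are absolute, and $T$ is large.

**The graph.** Let
$$\ell=\Big\lfloor\tfrac1{10}\sqrt{\log T/(r\log\Delta)}\Big\rfloor\ge1,\qquad n=2\ell+1 .$$
Let $S$ be the size of the complete $(\Delta-2)$-ary tree of depth $\ell r$. Since $\Delta^{\ell r/2}\le S\le\Delta^{\ell r}$,
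$$\log S\ge c\sqrt{r\log\Delta\log T},\qquad n^6\le S,\qquad S^n\le T^{0.03}.\tag{15}$$

The starting graph has $\nu=\lfloor T/(4S)\rfloor$ such trees, with signal $1$, and $2T$ isolated nodes, with signal $0$. An incoming node copies the signal of its endpoint and has weight $0$.

An initial node is *live* until it receives an edge, after which its weight is $0$. A live isolated node has weight $1$. A live tree node $i$ has weight $1+X_i/n$, with $X_i\in\{0,\dots,n\}$ hidden. In the first $T$ rounds, $W_t\ge T$ and $N_{t-1}\le4T$. Assumption 3 therefore holds with $\Gamma=8$.

We use the usual continuous-time embedding [13]. Each node *rings* at a rate equal to its weight, and each ring produces one incoming node attached to it. This gives Assumption 1. We reveal the ring times, which can only help the learner.

**Encoding the hidden weights.** Put
$$q=q(u)=\frac1{1+e^{u/n}},\qquad\alpha=\alpha(u)=-\frac{q'}{1+q}=\frac{q(1-q)}{n(1+q)} .$$
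Let $Q$ be a polynomial with a variable $z_i$ for each live node of one tree, of degree at most $n$ in each variable. Obtain $Q^\sharp(X)$ by replacing each power $z_i^k$ with $\binom{X_i}k/\binom nk\in[0,1]$.

Averaging $Q^\sharp$ over $X_i\sim\mathrm{Bin}(n,q)$ amounts to setting $z_i=q$. Differentiating the binomial law in $q$ shows that averaging with the extra factor $1+X_i/n$ amounts to the operation
$$Q\mapsto(1+q)(Q+\alpha\,\partial_iQ)\big|_{z_i=q}.\tag{16}$$

We maintain the following invariant, starting from $Q=1$:

> Given the ring history of a tree up to time $u$, its live variables have density $Q^\sharp(X)/Q(q\mathbf 1)$ with respect to independent $\mathrm{Bin}(n,q(u))$ variables.

Between rings, conditioning on silence multiplies the law by $\exp(-\sum_iX_i\,du/n)$. This changes $q$ as prescribed and leaves $Q$ fixed.

At a ring of $j$, we may pass to any polynomial $Q^+$ in the remaining live variables, with the same degree bound and $(Q^+)^\sharp>0$, such that
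$$Q^+=Q+\alpha\,\partial_jQ\quad\text{whenever }z_i=q\text{ for all }i\text{ within distance }r\text{ of }j.\tag{17}$$
Indeed, by (16) and (17), the variables outside this ball already have the marginal law required by $Q^+$. We redraw the live variables inside the ball from their conditional law under $Q^+$. This respects Assumption 2.

Call the process with $Q\equiv1$ the *reference*, with expectation $\mathbb E_0$. Its ring times are independent with hazard $1+q$. In general, the intensity of $j$ given the history is
$$(1+q)\,\frac{Q+\alpha\,\partial_jQ}Q\,(q\mathbf 1).\tag{18}$$

The likelihood ratio of the history with respect to the reference is $\Lambda(u)=Q(q\mathbf 1)$. To check this, note that a ring multiplies $\Lambda$ by the ratio of intensities, by (17). Between rings, $\Lambda'/\Lambda=q'\sum_j\partial_jQ/Q$, which is minus the excess total intensity. Consequently, the joint density of the history and the current $X$ with respect to the reference is $Q^\sharp(X)$.

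**The perturbation.** Put $\delta=1/S$ and $A=1/(24\sqrt{n\nu})$. Place $\lfloor S/(16n^2)\rfloor$ consecutive blocks of length $4n\delta$ in $[0,1/(4n)]$. Block $b$ has a sign $\sigma_b\in\{\pm1\}$, shared by all trees. For fixed signs, the trees evolve independently.

The polynomial $Q-1$ is kept as a list of terms of two kinds. A *visible* term involves at most one variable. A *hidden* term has the form $(z_a-z_{a'})^2f$, with a designated pair $a,a'$ at distance at most $r$.

At a ring of $j$, delete the hidden terms whose pair contains $j$. Apply $R\mapsto(R+\alpha\partial_jR)|_{z_j=q}$ to every other term $R$, which preserves its kind. The deleted terms and their first derivatives vanish when $z_a=z_{a'}=q$, so (17) holds.

New terms are added as follows. Suppose the first ring of a tree in block $b$ occurs at a leaf $j$, at a time $u_0$ within the first $\delta$ of the block. Let $v$ be the parent of $j$.

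The *chain* from $v$ to a node $i$ consists of $v$, every $r$th node on the path to $i$, and $i$ itself. It has at most $n-1$ steps. Let $\mathcal I$ be the set of nodes whose chain is entirely live just after the ring. We add
$$\sigma_bAS^{n-1}\sum_{i\in\mathcal I}\big[(z_i-q(u_0))^n-(z_i-z_v)^n\big].\tag{19}$$
This vanishes at $z_v=q(u_0)$, so (17) still holds.

The first power in (19) is visible. For the second, write $z_i-z_v$ as a sum of at most $n-1$ differences along the chain, and expand. Every product of $n$ differences repeats one of them, so it is a hidden term.

It remains to check positivity. Each tree receives at most $2S^2n^n$ terms in total. Each has at most $n$ variables, and its coefficients initially have $\ell_1$ norm at most $2^nAS^{n-1}$.

An update that changes a term removes one variable. It at most doubles the norm, because $\alpha n\le1$. By (15),
$$|Q^\sharp-1|\le2(4n)^nAS^{n+1}\le CS^{3n}T^{-1/2}\le1/2 .$$
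Every sign sequence therefore defines an admissible process.

**The current sign is hard to detect.** Fix a block $b$, all other signs, and a time $u$ within the last $\delta$ of the block. Subscripts $\pm$ refer to the value of $\sigma_b$. Put
$$g(z)=AS^{n-1}(z-q(u_0))^n .$$
Since $-q'=1/(4n\cosh^2(u/2n))$, we have
$$(1-1/n)\delta\le q(u_0)-q(u)\le\delta,\qquad\frac1{7n}\le\alpha\le\frac1{4n}.$$
On $[u_0,u]$, this gives $|g(q)|\le A\delta$ and $|(g+\alpha g')(q)|\le A$. As $n$ is odd, it also gives
$$(g+\alpha g')(q(u))\ge A/21-A\delta\ge A/30.\tag{20}$$

Hidden terms vanish at $q\mathbf 1$, together with their first derivatives. The contribution of block $b$ to $\Lambda(u)$ is therefore $\sigma_bV$, where $V=\sum_{i\in\mathcal I}V_i$, and $V=0$ if nothing was added. If $i$ is still live, then $V_i=g(q(u))$. Otherwise $V_i$ is the value of $(g+\alpha g')(q)$ at the ring time of $i$.

Under the reference, given the history up to $u_0$, the $V_i$ are independent. They have mean zero, since they start at zero and have drift $g'q'+(1+q)\alpha g'=0$. A node rings in $[u_0,u]$ with probability at most $8n\delta$, so
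$$\mathbb E_0V^2\le S(A^2\delta^2+8n\delta A^2)\le9nA^2 .$$

Since $\Lambda_\pm\ge1/2$, the relative entropy between the two laws of one tree's history is at most
$$\mathbb E_0\big[(2V)^2/\Lambda_-\big]\le72nA^2 .$$
For all trees together, it is at most $72\nu nA^2=1/8$. By Pinsker's inequality, the two laws of all observations up to $u$ have total variation distance at most $1/4$.

**The current sign matters.** Let $Y$ be the total weight of the trees at time $u$. By (18),
$$\mathbb E_+Y-\mathbb E_-Y=2\nu(1+q)\,\mathbb E_0\Big[V\cdot\#\{\text{live nodes}\}+\sum_{i\in\mathcal I\text{ live}}\alpha g'(q)\Big],$$
where the bracket refers to one tree. Given the history up to $u_0$, each $V_i$ is centred and independent of the survival of the other nodes. Hence
$$\mathbb E_+Y-\mathbb E_-Y=2\nu(1+q)\,\mathbb E_0\sum_{i\in\mathcal I\text{ live}}(g+\alpha g')(q).\tag{21}$$

For a leaf $j$ and a node $i\ne j$, consider the following event. The leaf $j$ is the only node of the tree to ring in the first $\delta$ of the block, and the chain from its parent to $i$ stays live until time $1/(4n)$. This chain avoids $j$ and has at most $n$ nodes. The reference probability of the event is therefore at least
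$$\delta e^{-1/(2n)}\cdot e^{-1/2}\cdot(1-2\delta)^S\ge c\delta .$$

There are at least $S/2$ leaves, and the events are disjoint for different $j$. The sum in (21) thus has at least $cS$ terms in expectation. By (20),
$$\mathbb E_+Y-\mathbb E_-Y\ge c\nu AS\ge c\sqrt{ST/n}.\tag{22}$$

Under the reference, the weights at time $u$ are independent and lie in $[0,2]$. The density $Q^\sharp$ is at most $3/2$, so under either sign the weight of one tree has variance at most $3S/2$. Hence $\mathrm{Var}_\pm Y\le T$.

The number $Y_0$ of live isolated nodes has mean $2Te^{-u}$ and variance at most $T$, whatever the signs. The oracle prediction is $\mu(u)=Y/(Y+Y_0)$. For $0\le Y\le T/2$ and $T\le Y_0\le2T$, its partial derivatives are $O(1/T)$, and its derivative in $Y$ is at least $c/T$.

The number of rings up to $u$ is dominated by a Poisson variable of mean $T/4$. By Chebyshev's inequality and (22), there are numbers $\bar\mu_\pm$ with
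$$\bar\mu_+-\bar\mu_-\ge c\sqrt{S/(nT)}$$
and the following property. Under each sign, with probability at least $0.9$, fewer than $T$ rings have occurred and $|\mu(u)-\bar\mu_\pm|\le C/\sqrt T$. Since $S/n\to\infty$, these fluctuations are much smaller than the gap.

**Summing over blocks.** Draw the signs independently and uniformly. Let $\hat x(u)$ be the learner's prediction for the next arrival, and let $E_u$ be the event that fewer than $T$ rings precede $u$.

We apply Le Cam's two-point argument [15]. Comparing $\hat x(u)$ with the midpoint of $\bar\mu_\pm$ is a test of $\sigma_b$, so its two error probabilities sum to at least $3/4$. It follows that
$$\mathbb E\big[(\hat x(u)-\mu(u))^2\mathbf 1_{E_u}\big]\ge cS/(nT)$$
throughout the last $\delta$ of each block.

Arrivals occur at rate $W(u)$, which is at least $T$ on $E_u$. Averaged over the signs,
$$R_T=\mathbb E\int_0^\infty W(u)(\hat x(u)-\mu(u))^2\mathbf 1_{E_u}\,du\ge\Big\lfloor\frac S{16n^2}\Big\rfloor\,\delta\,\frac{cS}n\ge\frac{cS}{n^3}.$$
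Some sign sequence attains this bound, and (15) completes the proof. ∎

## Appendix D: Auxiliary Derivations

**Proof of Lemma 1.** Let $a=\theta-u$ and $f(z)=a\,k(u+az)$ on $[0,1]$. By (2), the moment $\int_0^1f(z)z^n\,dz$ equals $1$ if $\lambda_n$ was reset. Otherwise it equals the corresponding moment of the previous kernel. By induction, all these moments are at most $D_{j-1}$ in absolute value.

Expand $f$ in the shifted Legendre polynomials:
$$f=\sum_{i<\ell}(2i+1)\langle f,\mathsf L_i\rangle\mathsf L_i .$$
We have $|\mathsf L_i|\le1=\mathsf L_i(1)$ on $[0,1]$. The coefficients of $\mathsf L_i$ have absolute sum $\sum_m\binom im\binom{i+m}m\le6^i$. For $r\ge1$, this gives
$$\|f\|_\infty\le\ell^26^\ell D_{j-1}\le D_j-D_{j-1}.$$
For $r=0$, a hit resets all coordinates. Then $\langle f,\mathsf L_i\rangle=1$, and $\|f\|_\infty\le\ell^2=D_j-D_{j-1}$. ∎

**Proof of Lemma 2.** Rescale time so that $\varepsilon=1$, and write $\psi=\sum_{n<\ell}\psi_nz^n$. Since $\sum_\tau w_1(\tau)=1$, (6) gives
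$$\sum_\tau P_n(0)=(-1)^nn!\,\psi_n+U_n,$$
where $U_n$ involves only $\psi_1,\dots,\psi_{n-1}$. Choose the $\psi_n$ successively to make these sums zero.

We bound them by the method of majorants. By the implicit function theorem, the equation
$$g=(1+g)\big(e^{z/(1-g)}-1\big),\qquad g(0)=0,$$
has an analytic solution near $0$. Its coefficients $g_n$ are nonnegative, by recursion. Put $\Phi=1/(1-g)$, and suppose that $|\psi_m|\le g_m$ for $1\le m<n$.

Since $|\binom{1/M}m|\le1$, the coefficients of $\phi$ of order below $n$ are dominated by those of $\Phi$. We also have $0\le\beta_m\le1$ and the operator identity $\Phi+\partial=e^{-\int\Phi}\,\partial\,e^{\int\Phi}$. Therefore
$$|U_n|\le\big[(\Phi+\partial)^n(1+g)\big](0)-n!\,g_n=n!\,[z^n]\Big\{(1+g)\big(e^{\int_0^z\Phi}-1\big)\Big\}\le n!\,g_n .$$
The last step uses that $z\Phi$ dominates $\int_0^z\Phi$ coefficientwise. Thus $|\psi_n|\le g_n$.

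It follows that $|\psi-1|\le1/2$ on a complex disc whose radius $c_0$ is an absolute constant. On this disc $\phi$ is analytic, and $|\psi|,|\phi|\le2$. Apply Cauchy's estimate to (6) on $n$ nested discs with radii decreasing by $c_0/(2n)$. On $|z|\le c_0/2$, this gives
$$|P_n|\le2\bar w(2+2n/c_0)^n\le2\bar wC^nn! .$$
Cauchy's estimate also bounds $\psi'$ and $\phi'$ there. By (5), this disc contains the rescaled interval $[0,2L]$. ∎

**Proof of Lemma 3.** In each round, a given node is within distance $\ell r$ of $I_s$ with conditional probability at most $G/N$. The probability that this happens $3\ell$ times is at most
$$(LG/N)^{3\ell}\le t^{-2}/N .$$
Except with probability $t^{-2}$, every tuple therefore has at most $M(3\ell-1)+1\le3M\ell$ hits. On this event, $Z_s\le b:=\varepsilon t^{0.02}$.

Charging each previously hit tuple to its latest hit gives
$$\bar w\sum_\tau D_{j_{s-1}(\tau)}^2\le G+\sum_{s'<s}Z_{s'} .$$
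Including the newly created tuples, we obtain
$$\mathbb E_sZ_s\le G^2\varepsilon\Big(G+1+\sum_{s'<s}Z_{s'}\Big).\tag{23}$$

Apply (14) to $\min(Z_s,b)/b$. Except with a further probability $t^{-2}$, every interval $\mathcal J$ of rounds satisfies
$$\sum_{s\in\mathcal J}Z_s\le2\sum_{s\in\mathcal J}\mathbb E_sZ_s+4b\log t.\tag{24}$$
For the whole window, (5), (23) and (24) show that $\Sigma=\sum_sZ_s$ satisfies
$$\Sigma\le2G^{-2}(G+1+\Sigma)+1/G .$$
Thus $\Sigma\le C/G$, and (23) gives the second bound in (7).

Finally, group the rounds by the value of $m=\lfloor(\theta-u_s)/\sqrt t\rfloor$. Each group is an interval of at most $2\sqrt t+1$ rounds. By (24), it contributes at most $CG^3\varepsilon/(m+1)$ to the last sum in (7). Summing over $m$ proves the claim. ∎
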